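# Smallest linear formulations for the maximum capacity path problem and its continuous interdiction

Claude

*Autonomous unpublished manuscript*

*Keywords:* Networks; Maximum capacity path; Network interdiction; Extended formulations; Nonnegative rank

## Abstract

This paper determines how large a linear program must be to describe either player in the continuous maximum capacity path interdiction problem. For the user we consider the convex hull of paths paired with their capacities. For the interdictor we consider the convex hull of attacks paired with the capacity they leave, before a budget is imposed. On directed networks with $m$ arcs and $k$ distinct capacities, both polyhedra have formulations with $O(mk)$ inequalities, and one linear program of that size solves the budgeted problem. Our main result is that each polyhedron needs $\Omega(mk)$ inequalities in the worst case, whatever auxiliary variables are used. If the capacity may be in error by $\varepsilon\le1$ times the largest arc capacity, the worst-case size is $\Theta(m\min\{k,1/\varepsilon\})$. The lower bounds use no complexity assumption and hold on acyclic networks.

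## 1. Introduction

The capacity of a path is the smallest capacity of its arcs, and the maximum capacity path problem (MCPP) asks for the best path between two nodes under this measure (Hu, 1961; Pollack, 1960). It models bandwidth routing and underlies the voting rule of Schulze (2011). It can be solved in nearly linear time (Gabow & Tarjan, 1988), and by one pass over the arcs if the network is acyclic.

Tayyebi, Mitra, & Sefair (2022) introduced the continuous maximum capacity path interdiction problem (CMCPIP), in which an *interdictor* spends a budget on lowering capacities before a *user* solves MCPP. They give a polynomial-time algorithm. Their model of the user, however, has a binary variable for every arc, so it cannot be dualized. They leave open whether MCPP has a compact linear formulation, as the spanning tree problem does, and suggest that one could help with deterministic and stochastic variants.

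In this paper, we ask the quantitative question for both players: *what is the size of the smallest linear formulation?* As for spanning trees, a formulation must describe the convex hull of the feasible solutions. It then stays exact when prices are attached to the user's arcs or to the interdictor's attacks.

A formulation is not hard to find. We make one copy of the network for each capacity value and combine the copies by disjunctive programming. This gives $O(mk)$ inequalities for $m$ arcs and $k$ distinct capacities, which is quadratic when capacities are distinct. Rounding the capacities to a grid gives $O(m/\varepsilon)$ inequalities, with an error of $\varepsilon$ times the largest capacity. Consecutive copies may differ in just one arc, so one might expect that they could share most of their variables.

We prove that in the worst case they cannot. For each player the optimal size is $\Theta(m\min\{k,1/\varepsilon\})$, for all $k\le m$ and $0\le\varepsilon\le1$ (Theorem 6). In particular, the user's polyhedron can require $\Theta(n^4)$ inequalities on a simple network with $n$ nodes, so MCPP has no analogue of the $O(nm)$ formulation of spanning trees. The interdictor's polyhedron can require $m^2/8-1$ inequalities even when every path has at most two arcs. We also show that, up to a constant factor, each of the first $\log_2 k$ binary variables halves the user's worst-case size. Finally, a second capacity scenario can make the interdictor's size superpolynomial.

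Section 2 discusses earlier work, and Section 3 defines the two polyhedra. Section 4 develops our tools. Section 5 gives the formulations and Section 6 the matching lower bounds. Section 7 treats binary variables and scenarios, and Section 8 concludes.

## 2. Literature review

Our results draw on three lines of work.

- **Bottleneck problems and their interdiction.** The duality between paths and cuts under a bottleneck objective is treated by Edmonds & Fulkerson (1970). It underlies the algorithms for discrete attacks (Andersson, 2008; Mohammadi & Tayyebi, 2019) and for continuous attacks (Tayyebi et al., 2022). Berman, Einav, & Handler (1990) show that adding a bottleneck criterion to a network problem multiplies its running time by $O(m)$ at most.
- **Disjunctive programming.** Our upper bounds apply the construction of Balas (1998). Conforti, Di Summa, & Faenza (2020) show that, among polynomial-size formulations, its number of auxiliary variables is optimal in order for certain pairs of polytopes. We count inequalities instead, for a specific union of many overlapping polyhedra.
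- **Extension complexity.** Yannakakis (1991) related formulation size to nonnegative rank, and Braun, Fiorini, Pokutta, & Steurer (2015) extended this to approximations. Exponential lower bounds are known for several problems (Fiorini, Massar, Pokutta, Tiwary, & de Wolf, 2015; Rothvoss, 2017). Sharp bounds in the polynomial range are less common. The permutahedron is one example (Goemans, 2015). The cubic spanning tree formulation of Martin (1991) was only recently shown to be nearly optimal (Pelleriti & Pokutta, 2026).

Our nonnegative rank estimate uses the hyperplane separation bound (see Rothvoss, 2017) with a rectangle argument in the tradition of Razborov (1992). The matrix involved is a low-degree polynomial composed with index functions. General lifting theorems handle composed matrices of this kind (Chan, Lee, Raghavendra, & Steurer, 2016; Kothari, Meka, & Raghavendra, 2017), but they lose a constant factor in the exponent. We need the exact exponent and give a direct proof.

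The work closest to our lower bounds is that of Saha, Vassilevska Williams, Xu, & Ye (2024). Assuming the Minimum-Weight 4-Clique hypothesis, they prove that maintaining a shortest path under $m$ arc insertions takes $m^{2-o(1)}$ time. The network in Section 6.2 is adapted from theirs, including the cyclic shifts that avoid parallel arcs. Our bounds concern formulations rather than algorithms. They are unconditional, lose only a constant factor, and cover approximation and the interdictor. To our knowledge, no superlinear lower bound was known for either polyhedron.

## 3. Problem definition and formulation

Let $G=(V,A,\mathbf c)$ be a directed network with $n$ nodes, $m$ arcs, and at least one path from an origin $s$ to a destination $t\ne s$. Parallel arcs are allowed unless the network is called simple. The capacities $c_a$ are positive and take $k$ distinct values, the largest being $c_{\max}$. We write $\alpha^+=\max\{\alpha,0\}$.

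A *cut* is a node set $S$ with $s\in S$ and $t\notin S$, and $\delta^+(S)$ is the set of arcs leaving it. A *flow of value* $\lambda$ is a nonnegative vector on $A$ with net outflow $\lambda$ at $s$, $-\lambda$ at $t$, and zero elsewhere. For a nonnegative vector $\mathbf c'$, let
$$\omega(\mathbf c')=\max_P\min_{a\in P}c'_a,$$
where $P$ ranges over the $st$-paths. Given unit costs $w_a>0$ and a budget $W>0$, CMCPIP is
$$z^*=\min\{\omega(\mathbf c-\mathbf d):\ \mathbf 0\le\mathbf d\le\mathbf c,\ \mathbf w\cdot\mathbf d\le W\}.\tag{1}$$

**Definition 1.** The *user's polyhedron* is $\mathcal U=\operatorname{conv}\mathcal X$ and the *interdictor's polyhedron* is $\mathcal I=\operatorname{conv}\mathcal D$, where
$$\mathcal X=\{(\mathbf x,z):\ \mathbf x\in\{0,1\}^A\text{ is a flow of value }1,\ z\le c_a\text{ whenever }x_a=1\},$$
$$\mathcal D=\{(\mathbf d,z):\ \mathbf 0\le\mathbf d\le\mathbf c,\ z\ge\omega(\mathbf c-\mathbf d)\}.$$

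The set $\mathcal X$ is the feasible region of the big-M model of MCPP in Tayyebi et al. (2022). Problem (1) minimizes $z$ over $\mathcal D$ subject to the budget. Theorem 1 will confirm that both hulls are polyhedra.

**Definition 2.** A *formulation* of a polyhedron $R$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose solution set projects onto $R$. Its *size* is the number of inequalities. For $\varepsilon\in[0,1]$, we call $R$ an *$\varepsilon$-relaxation* of $\mathcal U$, respectively $\mathcal I$, if
$$\mathcal U\subseteq R\subseteq\mathcal U+(\mathbf 0,\varepsilon c_{\max}),\qquad\text{respectively}\qquad\mathcal I\subseteq R\subseteq\mathcal I-(\mathbf 0,\varepsilon c_{\max}).$$
We write $\operatorname{xc}_\varepsilon(\mathcal U)$ and $\operatorname{xc}_\varepsilon(\mathcal I)$ for the smallest size of a formulation of an $\varepsilon$-relaxation.

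Thus $\operatorname{xc}_0$ is the usual extension complexity, and we read $1/0$ as $\infty$. The coefficients of a formulation may depend on $G$ and $\mathbf c$ in any way. For every price vector, an $\varepsilon$-relaxation gives the optimum of $\max(z-\boldsymbol\rho\cdot\mathbf x)$, or of $\min(z+\mathbf w\cdot\mathbf d)$, within $\varepsilon c_{\max}$.

The following example shows that adding the budget to $\mathcal I$ gives only a lower bound on $z^*$. We therefore treat Problem (1) separately in Theorem 2.

**Example 1.** Let $G$ be a path of two arcs with $\mathbf c=(1,2)$. The vertices $(d_1,d_2,z)$ of $\mathcal I$ are $(0,0,1)$, $(1,0,0)$, $(0,2,0)$, and $(1,2,0)$. With $\mathbf w=(3,1)$ and $W=1$ we have $z^*=2/3$. The point $(0,1,1/2)\in\mathcal I$ also satisfies the budget. It is the mean outcome of destroying the second arc with probability $1/2$.

## 4. Problem properties

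This section collects the three facts that we use later. The first is the cut characterization of attacks from Tayyebi et al. (2022).

**Property 1.** *Let $\mathbf 0\le\mathbf d\le\mathbf c$. Then $\omega(\mathbf c-\mathbf d)\le z$ if and only if some cut $S$ has $d_a\ge(c_a-z)^+$ for all $a\in\delta^+(S)$.*

Indeed, every $st$-path leaves every cut. Conversely, we can take $S$ to be the set of nodes reachable from $s$ along arcs with $c_a-d_a>z$.

The *nonnegative rank* $\operatorname{rk}_+M$ is the least number of nonnegative rank-one matrices that sum to $M$. Scaling rows by positive numbers and transposing do not change it. Lemma 1 is the easy direction of the theorem of Yannakakis (1991), with the standard extension to binary variables. We use it with $\nu=0$ until Section 7.

**Lemma 1.** *Consider a linear system with $\sigma$ inequalities in which $\nu$ variables are required to be binary. Let $R$ be the convex hull of a projection of its solution set. If the points $\mathbf p_i$ lie in $R$ and the affine functions $\Phi_j$ are nonnegative on $R$, then the matrix $(\Phi_j(\mathbf p_i))$ has nonnegative rank at most $2^\nu(\sigma+1)$.*

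**Proof.** Let $\psi_1,\dots,\psi_\sigma$ be the slacks of the inequalities, and let $\psi_0=1$. Each feasible value $\beta$ of the binary variables defines a nonempty polyhedron $Q_\beta$. By Farkas' lemma, $\Phi_j=\sum_{l=0}^\sigma\mu_{j\beta l}\psi_l$ on $Q_\beta$ for some $\mu_{j\beta l}\ge0$. Each $\mathbf p_i$ is the projection of a convex combination $\sum_\beta\lambda_{i\beta}\mathbf q_{i\beta}$ with $\mathbf q_{i\beta}\in Q_\beta$. Hence
$$\Phi_j(\mathbf p_i)=\sum_{\beta,l}\big(\lambda_{i\beta}\psi_l(\mathbf q_{i\beta})\big)\,\mu_{j\beta l}.\qquad\square$$

One family of matrices will serve both players. For bits $b_1,\dots,b_4$ with sum $h$, let
$$\varphi(h)=\frac{(h-1)(h-2)}2=1-\sum_rb_r+\sum_{r<r'}b_rb_{r'}.\tag{2}$$
This is the slack of a clique inequality of Padberg (1989). Its values at $h=0,\dots,4$ are $1,0,0,1,3$.

**Definition 3.** For $r=1,\dots,4$, let $i_r$ be an index with $N_r$ possible values, and let $y_r\in\{0,1\}^{N_r}$ be a string. For each $r$, assign one of $i_r$ and $y_r$ to the rows and the other to the columns. There is a row, or a column, for every combination of values of the four items assigned to it. Each entry then determines bits $b_r=y_r(i_r)$ and their sum $h$. We call $M$ a *four-index matrix* if every entry lies between $\varphi(h)$ and $\varphi(h)+1/512$.

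The freedom to assign the four pairs differently matters. For the user, all four indices will describe a path. For the interdictor, two will describe an attack and two an inequality.

**Lemma 2.** *Every four-index matrix $M$ satisfies $\operatorname{rk}_+M\ge10^{-10}N_1N_2N_3N_4$.*

**Proof.** Choose an entry at random. The indices are uniform, every bit of every string equals 1 with probability $1/32$, and all choices are independent. Give the entry the weight $\xi=1-512h$.

*Step 1: the weight of $M$.* We have $\mathbb E[h]=1/8$, so $\mathbb E[\varphi(h)]\ge\Pr[h=0]\ge7/8$. With $p=1/32$, we also have $\mathbb E[h\varphi(h)]=3\cdot4p^3(1-p)+12p^4=12p^3$. Finally, $\xi\,(M-\varphi(h))\ge-h$ at every entry. Therefore
$$\mathbb E[\xi M]\ge\frac78-\frac{512\cdot12}{32^3}-\frac18=\frac9{16}.\tag{3}$$

*Step 2: the weight of a rectangle.* Let $Q$ be the product of a set of rows and a set of columns. We claim that
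$$\mathbb E[\xi\mathbf 1_Q]\le\frac{4\cdot95^4}{N_1N_2N_3N_4}.\tag{4}$$
We may assume that the left side is positive, so that $\mathbb E[h\mid Q]<1/512$. Define
$$J_r=\{i:\ \Pr[y_r(i)=1\mid Q]\le1/256\}.$$

The row and the column remain independent after conditioning on $Q$. Hence $i_r$ and $y_r$ do too, which gives $\mathbb E[b_r\mid Q]\ge\Pr[i_r\notin J_r\mid Q]/256$. Summing over $r$ shows that, given $Q$, all four indices satisfy $i_r\in J_r$ with probability at least $1/2$.

Let $J=\sum_r|J_r|>0$ and $T=\sum_r\sum_{i\in J_r}y_r(i)$. Then $\mathbb E[T\mid Q]\le J/256$, so $\Pr[T>J/64\mid Q]\le1/4$ by Markov's inequality. The event
$$F=\{i_r\in J_r\text{ for all }r,\text{ and }T\le J/64\}$$
thus has $\Pr[F\mid Q]\ge1/4$, and consequently $\Pr[Q]\le4\Pr[F]$.

Without conditioning, $T$ is binomial with mean $J/32$ and is independent of the indices. The Chernoff bound gives $\Pr[T\le J/64]\le e^{-J/256}$. Since $xe^{-x/256}\le256/e<95$ for $x\ge0$,
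$$\Pr[F]\le\prod_{r=1}^4\frac{|J_r|\,e^{-|J_r|/256}}{N_r}\le\frac{95^4}{N_1N_2N_3N_4}.$$
Because $\xi\le1$, this proves (4).

*Step 3: comparison.* Write $M$ as a sum of $\operatorname{rk}_+M$ nonnegative rank-one matrices. Each has entries at most 4, so it equals $4\mathbf f\mathbf g^{\mathsf T}$ for vectors with entries in $[0,1]$. The matrix $\mathbf f\mathbf g^{\mathsf T}$ is a convex combination of indicators of rectangles. By (3) and (4),
$$\frac9{16}\le\operatorname{rk}_+M\cdot\frac{16\cdot95^4}{N_1N_2N_3N_4},$$
and the lemma follows. □

## 5. Compact linear formulations

Let $\Gamma\subseteq[0,c_{\max}]$ be a finite set of capacity levels. Both formulations use variables $\lambda_\gamma\ge0$, for $\gamma\in\Gamma$, with $\sum_\gamma\lambda_\gamma=1$. Let $\mathcal U_\Gamma$ be the set of pairs $(\mathbf x,z)$ for which the following system is feasible:
$$\mathbf x=\sum_\gamma\mathbf x^\gamma,\qquad z\le\sum_\gamma\gamma\lambda_\gamma,\tag{5a}$$
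$$\mathbf x^\gamma\text{ is a flow of value }\lambda_\gamma\qquad\forall\gamma,\tag{5b}$$
$$x_a^\gamma\le\lambda_\gamma\ \text{ if }c_a\ge\gamma,\qquad x^\gamma_a=0\ \text{ if }c_a<\gamma\qquad\forall a,\gamma.\tag{5c}$$
Similarly, let $\mathcal I_\Gamma$ be the set of pairs $(\mathbf d,z)$ for which the following system is feasible:
$$z\ge\sum_\gamma\gamma\lambda_\gamma,\qquad\sum_\gamma(c_a-\gamma)^+\eta_a^\gamma\le d_a\le c_a\qquad\forall a,\tag{6a}$$
$$\pi_s^\gamma=\lambda_\gamma,\qquad\pi_t^\gamma=0\qquad\forall\gamma,\tag{6b}$$
$$\eta_a^\gamma\ge\pi_u^\gamma-\pi_v^\gamma,\qquad\eta^\gamma_a\ge0\qquad\forall a=(u,v),\ \gamma.\tag{6c}$$

**Theorem 1.** *For every network and every $\varepsilon\in[0,1]$, both $\operatorname{xc}_\varepsilon(\mathcal U)$ and $\operatorname{xc}_\varepsilon(\mathcal I)$ are at most $(2m+1)(\min\{k,1/\varepsilon\}+3)$.*

**Proof.** Each system has at most $(2m+1)(|\Gamma|+1)$ inequalities. We first show that $\mathcal U_\Gamma\subseteq\mathcal U$ and $\mathcal I_\Gamma\subseteq\mathcal I$.

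In (5), $\lambda_\gamma=0$ forces $\mathbf x^\gamma=\mathbf 0$. If $\lambda_\gamma>0$, integrality of network flows writes $\mathbf x^\gamma/\lambda_\gamma$ as a convex combination of binary flows $\mathbf x'$ with $(\mathbf x',\gamma)\in\mathcal X$. Thus $\mathcal U_\Gamma\subseteq\mathcal U$.

Given a solution of (6), draw $\gamma$ with probability $\lambda_\gamma$, and then draw $\theta$ uniformly from $[0,\lambda_\gamma)$. Let $S=\{v:\pi_v^\gamma>\theta\}$, which is a cut. Set $D_a=(c_a-\gamma)^+$ on $\delta^+(S)$ and $D_a=0$ elsewhere. The probability that $\gamma$ is drawn and $a\in\delta^+(S)$ is at most $\eta^\gamma_a$, so $\mathbb E[D_a]\le d_a\le c_a$. Choose constants $\alpha_a\in[0,1]$ such that $D'_a=(1-\alpha_a)D_a+\alpha_ac_a$ has mean $d_a$. By Property 1, $(\mathbf D',\gamma)\in\mathcal D$. Its mean is $(\mathbf d,\sum_\gamma\gamma\lambda_\gamma)$, which gives $\mathcal I_\Gamma\subseteq\mathcal I$.

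Now let $\Gamma$ consist of 0 and the $k$ capacities. A point $(\mathbf x,z)\in\mathcal X$ satisfies (5) with all weight on $\gamma=\min\{c_a:x_a=1\}$. Hence $\mathcal U_\Gamma=\mathcal U$.

For $(\mathbf d,z)\in\mathcal D$, let $\zeta=\omega(\mathbf c-\mathbf d)$, and let $S$ be the cut that Property 1 gives for $\zeta$. Write $\zeta=\sum_\gamma\gamma\lambda_\gamma$ using two consecutive levels. Every function $(c_a-\cdot)^+$ is affine between them, so $\sum_\gamma\lambda_\gamma(c_a-\gamma)^+=(c_a-\zeta)^+$. Taking $\boldsymbol\pi^\gamma$ and $\boldsymbol\eta^\gamma$ to be $\lambda_\gamma$ times the indicators of $S$ and $\delta^+(S)$ solves (6). Hence $\mathcal I_\Gamma=\mathcal I$.

Finally, for $\varepsilon>0$ let $\Gamma$ consist of $c_{\max}$ and the multiples of $\varepsilon c_{\max}$ in $[0,c_{\max}]$. Then $|\Gamma|\le1/\varepsilon+2$. Repeat the last two constructions with a single level, rounding $\min\{c_a:x_a=1\}$ down and $\zeta$ up. This shows that $\mathcal U_\Gamma+(\mathbf 0,\varepsilon c_{\max})$ and $\mathcal I_\Gamma-(\mathbf 0,\varepsilon c_{\max})$ are $\varepsilon$-relaxations. □

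Theorem 1 supplies the formulation that Tayyebi et al. (2022) asked for. The same device, applied to flows that certify the cost of an attack, turns their bi-level problem into one linear program.

**Theorem 2.** *Let $\Gamma$ be the set of capacities. Then $z^*$ is the optimal value of the following linear program of size $O(mk)$:*
$$\max\ \sum_\gamma\zeta_\gamma\qquad\text{s.t.}\quad\sum_\gamma\lambda_\gamma\le1,\quad\boldsymbol\lambda,\boldsymbol\zeta\ge\mathbf 0,\tag{7a}$$
$$\mathbf f^\gamma\text{ is a flow of value }W\lambda_\gamma\qquad\forall\gamma,\tag{7b}$$
$$f^\gamma_a\le w_a(c_a\lambda_\gamma-\zeta_\gamma)\ \text{ if }c_a\ge\gamma,\qquad f^\gamma_a=0\ \text{ if }c_a<\gamma\qquad\forall a,\gamma.\tag{7c}$$

**Proof.** Let $B(z)$ be the minimum cut value under the weights $w_a(c_a-z)^+$. By Property 1, $z^*=\min\{z\ge0:B(z)\le W\}$. The function $B$ is continuous, nonincreasing, and strictly decreasing while positive. Hence $B(z)\ge W$ implies $z\le z^*$.

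In a solution of (7), $\lambda_\gamma=0$ forces $\zeta_\gamma=0$. If $\lambda_\gamma>0$, the flow $\mathbf f^\gamma/\lambda_\gamma$ shows that $B(\zeta_\gamma/\lambda_\gamma)\ge W$, so $\zeta_\gamma\le\lambda_\gamma z^*$. The objective is therefore at most $z^*$.

If $z^*=0$, the zero solution attains this bound. Otherwise $B(z^*)=W$. Let $\gamma$ be the smallest capacity exceeding $z^*$. Set $\lambda_\gamma=1$ and $\zeta_\gamma=z^*$, let $\mathbf f^\gamma$ be a maximum flow under the bounds $w_a(c_a-z^*)^+$, and set all other variables to zero. □

## 6. Matching lower bounds

Each proof in this section exhibits feasible points and valid inequalities whose matrix of slacks has large nonnegative rank. We begin with an elementary case that covers only exact formulations but has a good constant.

### 6.1. Interdiction of parallel paths

Consider $N$ internally disjoint $st$-paths, each with two arcs of capacities $K$ and $K+1$. Add $K$ direct arcs from $s$ to $t$, with capacities $1,\dots,K$. The user's polyhedron has a formulation of linear size here, with one variable per path.

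**Theorem 3.** *This network has $\operatorname{xc}_0(\mathcal I)\ge KN-1$. For $K=2N$, the bound is $m^2/8-1$.*

**Proof.** Let $d_j$ and $d'_j$ be the reductions on the two arcs of path $j$. Let $d''_\theta$ be the reduction on the direct arc of capacity $\theta$. For $1\le\theta\le K$ and $1\le j\le N$, define
$$\Phi_{\theta j}(\mathbf d,z)=(K+1-\theta)(d_j+z-K)+(K-\theta)d'_j+d''_\theta.$$
Every point of $\mathcal D$ has $d''_\theta\ge(\theta-z)^+$. It also has $d_j\ge K-z$ or $d'_j\ge K+1-z$. In the first case all three terms are nonnegative. In the second case the first two terms sum to at least $z-\theta$. Thus $\Phi_{\theta j}\ge0$ on $\mathcal I$.

For $\tau\in\{0,\dots,K-1\}$ and $y\in\{0,1\}^N$, consider the point of $\mathcal D$ given by
$$z=\tau,\qquad d_j=y_j(K-\tau),\qquad d'_j=(1-y_j)(K+1-\tau),\qquad d''_\theta=(\theta-\tau)^+.$$
At this point $\Phi_{\theta j}$ equals $(\theta-\tau)^+$ if $y_j=1$, and $(\tau-\theta)^+$ if $y_j=0$. Form the matrix with rows $(\tau,y)$ and columns $(\theta,j)$. Call an entry *special* if $\theta=\tau+1$ and $y_j=1$. There are $KN2^{N-1}$ special entries, and all are positive.

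The support of a nonnegative rank-one summand is a rectangle of positive entries. Suppose that its columns involve $r$ distinct values of $j$. For each $\tau$, positivity determines these $r$ bits of $y$. So the rectangle has at most $2^{N-r}$ rows with that $\tau$.

If column $(\theta,j)$ has a special entry in the rectangle, positivity along that entry's row gives $\theta'\ge\theta$ for every column $(\theta',j)$ of the rectangle. Hence at most one column for each $j$ contains special entries. The rectangle therefore covers at most $r2^{N-r}\le2^{N-1}$ of them. At least $KN$ summands are needed, and Lemma 1 applies. □

### 6.2. The user's polyhedron

For the next two theorems, fix integers $1\le K\le N$. The indices $i,j$ range over $\{0,\dots,K-1\}$, and
$$\tau(i,j)=iK+j+1$$
numbers their pairs from 1 to $K^2$.

The user's network has nodes $s$, $t$, $f_i$, $f'_i$, $g_j$, $g'_j$, and six copies $u^1,\dots,u^6$ of every $u\in\mathbb Z_N$. Table 1 lists the arcs, for all $i,j$ and all $u,v\in\mathbb Z_N$. Its last two columns are coefficients for the proof. They involve strings $y_1,y_2\in\{0,1\}^K$ and $y_3,y_4\in\{0,1\}^N$.

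**Table 1.** The user's network.

| Arc $a$ | $c_a$ | $\rho_a$ | $\rho'_a$ |
|---|---|---|---|
| $(s,f_i)$ | $K^2$ | $0$ | $0$ |
| $(f_i,g_j)$ | $\tau(i,j)$ | $(1-y_1(i))(1-y_2(j))$ | $5\tau(i,j)-4i$ |
| $(g_j,u^1)$ | $K^2$ | $(y_2(j)-1)\,y_3(u)$ | $0$ |
| $(u^1,(u+i)^2)$ | $(i+1)K$ | $y_1(i)\,y_3(u)$ | $i$ |
| $((u+i)^2,u^3)$ | $(i+1)K$ | $0$ | $i$ |
| $(u^3,v^4)$ | $K^2$ | $y_3(u)\,y_4(v)$ | $0$ |
| $(v^4,(v+i)^5)$ | $(i+1)K$ | $y_1(i)\,y_4(v)$ | $i$ |
| $((v+i)^5,v^6)$ | $(i+1)K$ | $0$ | $i$ |
| $(v^6,g'_j)$ | $K^2$ | $(y_2(j)-1)\,y_4(v)$ | $0$ |
| $(g'_j,f'_i)$ | $\tau(i,j)$ | $0$ | $\tau(i,j)$ |
| $(f'_i,t)$ | $K^2$ | $0$ | $0$ |

The network is acyclic, and it is simple because $K\le N$. It has $4K+6N+2$ nodes, at most $11N^2$ arcs, and capacities $1,\dots,K^2$. Every $st$-path takes one arc from each row of the table.

In the four rows with capacity $(i+1)K$, we call $i$ the *shift* of the arc. The *regular path* $P(i,j,u,v)$ uses the same values of $i,j,u,v$ in every row. Its capacity is $\tau(i,j)$.

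**Theorem 4.** *If $\varepsilon\le10^{-5}/K^2$, this network has $\operatorname{xc}_\varepsilon(\mathcal U)\ge10^{-10}K^2N^2-1$.*

**Proof.** Let $\mathbf x$ be the incidence vector of an $st$-path, and let $z$ be its capacity. Suppose that the path uses the arcs $(f_i,g_j)$ and $(g'_{j'},f'_{i'})$ and has shifts $e_1,\dots,e_4$. Put $\tau=\tau(i,j)$ and $\tau'=\tau(i',j')$. Then
$$\boldsymbol\rho'\cdot\mathbf x-6z=(\tau-z)+(\tau'-z)+\sum_{r=1}^4(\tau-z+e_r-i).\tag{8}$$
All six terms are nonnegative integers. This is clear unless $e_r<i$. In that case $z\le(e_r+1)K$ gives
$$\tau-z\ge(i-e_r-1)K+1\ge i-e_r.$$
The sum vanishes exactly when $\tau=\tau'=z$ and every $e_r$ equals $i$, that is, exactly when the path is regular.

For strings $y=(y_1,\dots,y_4)$, define
$$\Phi_y(\mathbf x,z)=\boldsymbol\rho\cdot\mathbf x+2(\boldsymbol\rho'\cdot\mathbf x-6z).$$
Every path has $\boldsymbol\rho\cdot\mathbf x\ge-2$, so $\Phi_y\ge0$ at every path that is not regular. For $P(i,j,u,v)$, let $(b_1,\dots,b_4)=(y_1(i),y_2(j),y_3(u),y_4(v))$. By Table 1 and (2),
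$$\Phi_y=(1-b_1)(1-b_2)+(b_2-1)b_3+b_1b_3+b_3b_4+b_1b_4+(b_2-1)b_4=\varphi(h)\ge0.$$

In an acyclic network every binary flow of value 1 is a path, and lowering $z$ increases $\Phi_y$. Hence $\Phi_y\ge0$ on $\mathcal U$. It follows that $\Phi_y+12\varepsilon K^2\ge0$ on every $\varepsilon$-relaxation.

Evaluate these functions at the regular paths. Since $12\varepsilon K^2<1/512$, the values form a four-index matrix with $(N_1,\dots,N_4)=(K,K,N,N)$. Lemmas 1 and 2 finish the proof. □

**Remark 1.** Taking $K=N$ and using Theorem 1, the worst-case value of $\operatorname{xc}_0(\mathcal U)$ over simple networks with $n$ nodes is $\Theta(n^4)$.

### 6.3. The interdictor's polyhedron

Let $q=K^2+1$. We build this network from two kinds of *links*. A *permanent link* is one *main arc* of capacity $2q$. A *link with deadline* $\theta\in\{1,\dots,q\}$ is a path of two arcs through a node of its own: a *gate* of capacity $\theta$, followed by a main arc of capacity $2q$. A link is *open at* an integer $\tau$ if it is permanent or its deadline exceeds $\tau$.

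We call $1,\dots,q-1$ the *levels*. There are $2K$ *labels*, namely the pairs $(1,i)$ and $(2,j)$. Level $\tau(i,j)$ has the two labels $(1,i)$ and $(2,j)$.

The links join the nodes $s$ and $t$, two sets $V_1,V_2$ of $N$ nodes each, and two nodes $p_g,\bar p_g$ for every label $g$. They come in three groups.

- **Permanent links** $(s,u)$, $(u,v)$, $(v,t)$, $(p_g,v)$, and $(u,\bar p_g)$, for all $u\in V_1$, $v\in V_2$, and labels $g$.
- **Level links.** For each level $\tau$ and each of its two labels $g$, there are links $(s,p_g)$ and $(\bar p_g,t)$ with deadline $\tau+1$, and links $(p_g,t)$ and $(s,\bar p_g)$ with deadline $\tau$.
- **Bypass links** $(s,t)$, one for each deadline $1,\dots,q$.

The network is simple and acyclic. It has $N^2+2N+4KN+18K^2+2\le27N^2$ arcs and $K^2+2$ distinct capacities, with $c_{\max}=2q$. The level links are arranged so that, at level $\tau$, only the labels of $\tau$ have an unmatched open link into $p_g$ and out of $\bar p_g$.

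**Theorem 5.** *If $\varepsilon\le10^{-5}/K^2$, this network has $\operatorname{xc}_\varepsilon(\mathcal I)\ge10^{-10}K^2N^2-1$.*

**Proof.** We construct a four-index matrix with columns $(y_1,y_2,u,v)$ and rows $(i,j,y_3,y_4)$. Here $y_1,y_2\in\{0,1\}^K$, $u\in V_1$, $v\in V_2$, $y_3\in\{0,1\}^{V_1}$, and $y_4\in\{0,1\}^{V_2}$.

*Step 1: costs.* Fix a column. Call the label $(r,i)$ *marked* if $y_r(i)=1$. Let $\mu_\tau=1$ if $\tau$ is a level with a marked label, and let $\mu_\tau=0$ otherwise. Define $F_q=0$ and
$$F_\tau=4(q-1-\tau)+1+\mu_\tau\quad(\tau=0,\dots,q-1),\qquad\Lambda(z)=\frac{20q(q-z)}{2q-z}\quad(0\le z\le q).$$
The function $\Lambda$ is decreasing. For $\theta=1,\dots,q$, put
$$\alpha_\theta=\Lambda(\theta-1)-\Lambda(\theta)-(F_{\theta-1}-F_\theta).$$
We have
$$\Lambda(\theta-1)-\Lambda(\theta)=\frac{20q^2}{(2q-\theta)(2q-\theta+1)}\ge5\ge F_{\theta-1}-F_\theta,$$
so $\alpha_\theta\ge0$. By telescoping, $\sum_{\theta>\tau}\alpha_\theta=\Lambda(\tau)-F_\tau$.

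Give cost $\alpha_\theta$ to the bypass with deadline $\theta$. Give cost 1 to all level links, to the links $(s,u)$, $(u,v)$, and $(v,t)$, and to $(p_g,v)$ and $(u,\bar p_g)$ for every marked $g$. Here $u$ and $v$ are the two nodes of the column. All other links have cost 0. Let $\mathbf w$ place these costs on the main arcs and zero on the gates, and define
$$\Phi(\mathbf d,z)=\mathbf w\cdot\mathbf d-20q(q-z).$$

*Step 2: a flow.* Fix $\tau\in\{0,\dots,q-1\}$. We claim that the links open at $\tau$ carry a flow of value $\Lambda(\tau)$ when the costs are used as upper bounds.

The open bypasses carry $\Lambda(\tau)-F_\tau$. For each of the $q-1-\tau$ levels above $\tau$, its eight links are open and form four $st$-paths, each carrying one unit. If $\mu_\tau=0$, send one more unit along $s,u,v,t$. If $\tau$ has a marked label $g$, send instead one unit along $s,p_g,v,t$ and one along $s,u,\bar p_g,t$, using the links of level $\tau$ with deadline $\tau+1$. In both cases the total is $\Lambda(\tau)$.

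*Step 3: validity.* Let $(\mathbf d,z)\in\mathcal D$ have $d_a=0$ on all gates. We show that $\Phi(\mathbf d,z)\ge0$. Let $\zeta=\omega(\mathbf c-\mathbf d)\le z$. The claim is clear if $\zeta\ge q$.

Otherwise let $\tau=\lfloor\zeta\rfloor$. The gates of links open at $\tau$ have capacity greater than $\zeta$. So every path of the flow in Step 2 contains a main arc with $d_a\ge2q-\zeta$. Summing over these paths, weighted by their flow, gives
$$\mathbf w\cdot\mathbf d\ge(2q-\zeta)\Lambda(\tau)\ge(2q-\zeta)\Lambda(\zeta)=20q(q-\zeta)\ge20q(q-z).$$

*Step 4: attacks.* Fix a row and let $\tau=\tau(i,j)$. Define
$$S=\{s\}\cup\{u'\in V_1:y_3(u')=1\}\cup\{v'\in V_2:y_4(v')=0\}\cup\{p_g:g\text{ is a label of }\tau\}\cup\{\bar p_g:g\text{ is not a label of }\tau\}.$$
Set $d_a=2q-\tau$ on the main arc of every link that is open at $\tau$ and leaves $S$, and set $d_a=0$ elsewhere. This attack does not depend on the column. Every $st$-path contains a link leaving $S$. That link has either a gate of capacity at most $\tau$ or a main arc reduced to $\tau$. Hence $(\mathbf d,\tau)\in\mathcal D$.

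We now add up the costs of the attacked links, writing $(b_1,\dots,b_4)=(y_1(i),y_2(j),y_3(u),y_4(v))$.

- The bypasses contribute $\Lambda(\tau)-F_\tau$.
- Each of the four two-link paths of a level above $\tau$ leaves $S$ exactly once. The open links of level $\tau$ do not leave $S$, and no link of a lower level is open. So the level links contribute $4(q-1-\tau)$.
- The permanent links contribute $(1-b_3)+b_3b_4+(1-b_4)+(b_1+b_2)(b_3+b_4)$. Since $\mu_\tau=b_1+b_2-b_1b_2$, this equals $1+\mu_\tau+\varphi(h)$ by (2).

The total is $\Lambda(\tau)+\varphi(h)$, and therefore
$$\Phi(\mathbf d,\tau)=(2q-\tau)\,\varphi(h).\tag{9}$$

*Step 5: the matrix.* Take a formulation of an $\varepsilon$-relaxation of $\mathcal I$, and add the equations $d_a=0$ for all gates. Its size is unchanged, and its projection $R$ contains the points of Step 4.

If $(\mathbf d,z)\in R$, then $(\mathbf d,z+2q\varepsilon)$ is a convex combination of points of $\mathcal D$. These points vanish on the gates, because attacks are nonnegative. By Step 3, $\Phi+40q^2\varepsilon\ge0$ on $R$.

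Evaluate these functions at the points of Step 4, and divide each row by $2q-\tau\ge q$. By (9), every entry exceeds $\varphi(h)$ by an amount between 0 and $40q\varepsilon\le80K^2\varepsilon<1/512$. This is a four-index matrix with $(N_1,\dots,N_4)=(K,K,N,N)$, and Lemmas 1 and 2 apply. □

### 6.4. The worst-case size

We can now state our main result.

**Theorem 6.** *Let $m$ be larger than a suitable absolute constant, let $1\le k\le m$, and let $\varepsilon\in[0,1]$. Over networks with at most $m$ arcs and at most $k$ distinct capacities, the maximum of $\operatorname{xc}_\varepsilon(\mathcal U)$ and the maximum of $\operatorname{xc}_\varepsilon(\mathcal I)$ are both*
$$\Theta\big(m\min\{k,1/\varepsilon\}\big),$$
*with absolute implied constants. The lower bounds hold on simple acyclic networks with integer capacities at most $m$.*

**Proof.** Theorem 1 gives the upper bounds. Let $L=\min\{k,1/\varepsilon\}$ and $N=\lfloor\sqrt{m/27}\rfloor$.

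If $L\ge10^5$, let $K=\lfloor\sqrt{L/10^5}\rfloor$. Then $1\le K\le N$, $K^2+2\le k$, $2K^2+2\le m$, and $\varepsilon K^2\le10^{-5}$. Theorems 4 and 5 apply, and $K^2N^2=\Omega(mL)$.

If $L<10^5$, a bound of $\Omega(m)$ suffices. Take the arcs $(s,u)$, $(u,v)$, and $(v,t)$, for $u$ and $v$ in two sets of $N$ nodes, all with capacity 1. The functions $x_{(u,v)}$ are nonnegative on every $\varepsilon$-relaxation of $\mathcal U$, and their values at the $N^2$ paths form an identity matrix. The same holds for $\mathcal I$, with the functions $d_{(u,v)}$, the attacks that destroy one middle arc, and $z=1$. Lemma 1 gives size at least $N^2-1$. □

## 7. Binary variables and a second scenario

The big-M model of the user has linear size and $m$ binary variables, while (5) has size $O(mk)$ and none. The next theorem gives the trade-off between these extremes. The upper bound uses a logarithmic encoding (see Vielma & Nemhauser, 2011). A *mixed formulation* of $\mathcal U$ is a system as in Lemma 1 with $R=\mathcal U$.

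**Theorem 7.** *Let $m$ and $k$ be as in Theorem 6, and let $\nu$ be an integer with $0\le\nu\le\log_2k$. Over the same networks, the worst-case size of a smallest mixed formulation of $\mathcal U$ with at most $\nu$ binary variables is $\Theta(mk/2^\nu)$.*

**Proof.** With $\varepsilon=0$, the proof of Theorem 6 exhibits a matrix of slacks of $\mathcal U$ with nonnegative rank $\Omega(mk)$. Lemma 1 gives the lower bound.

For the upper bound, split the capacities into groups $\Gamma_\beta$, for $\beta\in\{0,1\}^\nu$, each with at most $T=\lceil k/2^\nu\rceil$ members. Let $\gamma_{\beta l}$ be the $l$-th member of $\Gamma_\beta$. Give it a weight $\lambda_{\beta l}\ge0$, with the weights summing to 1, and require the vector $\sum_{\beta,l}\lambda_{\beta l}\,\beta$ to be binary. A vertex of the cube is not a convex combination of other vertices, so all weight lies on one group.

Introduce flows $\mathbf x^1,\dots,\mathbf x^T$, where $\mathbf x^l$ has value $\sum_\beta\lambda_{\beta l}$. Impose
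$$x^l_a\le\sum_{\beta:\ \gamma_{\beta l}\le c_a}\lambda_{\beta l},\qquad\mathbf x=\sum_l\mathbf x^l,\qquad z\le\sum_{\beta,l}\gamma_{\beta l}\lambda_{\beta l}.$$
When group $\beta$ is selected, this is (5) for $\Gamma_\beta$. The union of the sets $\mathcal U_{\Gamma_\beta}$ contains $\mathcal X$ and lies in $\mathcal U$. The size is at most $2mT+k+1=O(mk/2^\nu)$. □

Thus $\lfloor\log_2k\rfloor$ binary variables give linear size, and in the worst case linear size requires $\log_2k-O(1)$ of them.

We next consider a basic stochastic variant, in which one attack is evaluated under two capacity vectors. Its polyhedron is
$$\mathcal I^2=\operatorname{conv}\{(\mathbf d,z_1,z_2):\ \mathbf 0\le\mathbf d\le\mathbf c^r\text{ and }z_r\ge\omega(\mathbf c^r-\mathbf d)\text{ for }r=1,2\}.$$
We use a theorem of Göös, Jain, & Watson (2018): there is a family of bounded-degree graphs $H$ with $N$ vertices whose independent set polytopes have extension complexity $2^{\Omega(N/\log N)}$. By complementation, the same holds for their vertex cover polytopes.

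**Theorem 8.** *There is a family of networks with capacities in $\{1,2\}$ for which every formulation of $\mathcal I^2$ has size $2^{\Omega(m/\log m)}$.*

**Proof.** Create node-disjoint arcs $a_v$ for the vertices $v$ of $H$, and $a_{ve}$ for each edge $e$ and each end $v$ of $e$. They have capacity 2 in both scenarios.

For scenario 1, add connecting arcs that form a path $s,a_v,a_{ve},t$ for every pair $(v,e)$. For scenario 2, add connecting arcs that form a path $s,a_{ue},a_{ve},t$ for every edge $e=uv$, in one fixed orientation. A connecting arc has capacity 2 in its own scenario and 1 in the other. Add an arc $(s,t)$ of capacity 1 in both scenarios. Then $m=\Theta(N)$.

We pass to faces of $\mathcal I^2$ in three steps. First set $d_a=0$ on the connecting arcs and on $(s,t)$. This makes $z_r\ge1$ valid, and we set $z_1=z_2=1$. The remaining attacks are those with $d_a\ge1$ on at least one arc of each pair $\{a_v,a_{ve}\}$ and each pair $\{a_{ue},a_{ve}\}$. Finally set $d_{a_{ue}}+d_{a_{ve}}=1$ for every edge, so that one of these two values is 0.

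For each remaining attack, $\{v:d_{a_v}\ge1\}$ is a vertex cover. The incidence vector of every vertex cover occurs as $(d_{a_v})_v$. Supersets of covers are covers, so adding the $N$ inequalities $d_{a_v}\le1$ and projecting gives exactly the vertex cover polytope of $H$. The cited bound completes the proof. □

## 8. Final remarks

We have determined, up to constant factors, the worst-case size of exact and approximate linear formulations for both players in CMCPIP. One copy of the network per capacity value is optimal. When an additive error in the capacity is acceptable, rounding the capacities is the best way to save inequalities.

These are worst-case statements about formulations. They do not bound the running time of algorithms, and particular networks may have much smaller descriptions. Apart from Theorem 3, the constants in the lower bounds are very small, and we have not tried to optimize them.

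Three questions remain. The networks of Theorem 5 can have $\Theta(m)$ nodes, so we do not know whether Remark 1 also holds for the interdictor. Theorem 3 shows that planarity does not help the interdictor, but it may help the user. Lastly, one could keep the capacity exact and tolerate a relative error in the cost of an attack. Our inequalities do not settle the size of such relaxations.
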